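# How Many Rewards Does Robustness Take? Ensembles under Partial Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

In Reward Learning (ReL), feedback usually narrows the target reward down to a *feasible set* of candidates. Planning against the worst candidate gives the smallest possible worst-case loss, called the *uninformativeness* of the feedback. In practice, however, one keeps a small *ensemble* of rewards and reuses it in environments that are revealed later. In this paper, we determine what this costs. The *price* of an ensemble is the largest factor, over all environments, by which the worst-case loss of its robust policy exceeds the uninformativeness. We prove that, in the worst case over $d$-dimensional convex feasible sets, the best ensemble of $k$ feasible rewards has price
$$\widetilde\Theta\Big(1+\frac{d}{\sqrt k}+\sqrt{\frac{d}{\log 2k}}\Big),$$
where only powers of $\log d$ are hidden. The main step is the lower bound $d/\sqrt k$, which uses expanders at many scales. We conclude by showing that a random ensemble improves $d/\sqrt k$ to $d/k$ for any fixed choice between two behaviors, although no ensemble does so for all such choices at once.

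## 1 Introduction

Reward Learning (ReL) infers a reward function from demonstrations, comparisons or other feedback. Much of its appeal is that a reward can be learned once and then optimized in environments that were unknown during learning.

The obstacle is *partial identifiability*: many rewards agree with the feedback, and they can prescribe different behaviors in a new environment [20]. Lazzati and Metelli [15] give a quantitative treatment of this problem. They deploy the decision with the smallest worst-case loss over the feasible set, and call that loss the *uninformativeness*. For applications that are revealed only later, they suggest storing a single reward [15, Appendix C].

Between one reward and the whole feasible set lies a common practical choice, an ensemble of a few rewards [6, 8, 9]. The uninformativeness gives a benchmark for ensembles in each environment separately, so we can ask:

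> *How many rewards must be stored so that, in every environment, planning against them loses at most a given multiple of the uninformativeness?*

Known results give partial answers. One reward gives a factor $2$ for centrally symmetric sets [7, 14]. For a set with $N$ vertices, averaging them in $k$ groups gives a factor of order $N/k$ [5, 10]. However, feasible sets need not be symmetric, and $N$ can be exponential in the dimension $d$. The simplex suggests that the general rate for small $k$ is $d/k$. We show that it is $d/\sqrt k$.

**Contributions.**

- We define the price of an ensemble and bound it by a geometric quantity (Section 3).
- We construct ensembles whose price is bounded in terms of $d$ and $k$ alone (Section 4).
- We prove that these bounds are optimal for every $k$, up to powers of $\log d$, already for hard policy comparisons and two actions (Section 5). This is our main result.
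- We show that a faster rate holds for a fixed choice between two behaviors (Section 5).

Appendix A discusses related work and the origin of our tools. Appendices B and C contain the proofs.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\langle x,f\rangle=\sum_w x(w)f(w)$ for functions on a finite set. Logarithms are natural unless indicated, and $c>0$ denotes absolute constants. If $Y$ is a sum of independent $[0,1]$-valued variables, then $\mathbb E e^Y\le e^{(e-1)\mathbb EY}$, so
$$\mathbb P(Y>2\,\mathbb EY+t)\le e^{-t}.\tag{1}$$

**Markov Decision Processes (MDPs).** Fix a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, and a horizon $H$. An *environment* $\mathcal M$ consists of an initial state and a stage-dependent transition model. A reward is a function $r:\mathcal S\times\mathcal A\times[H]\to[0,1]$. Policies are Markovian and may be stochastic. The expected return $J^\pi(r;\mathcal M)$ is linear in $r$, and the planning loss is
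$$\mathcal L_{\mathcal M}(r,\pi)=\max_{\pi'}J^{\pi'}(r;\mathcal M)-J^\pi(r;\mathcal M).$$

**Reward Learning (ReL).** We use the framework of [15]. A set of feedback $\mathcal F$ determines the *feasible set* $\mathcal R_{\mathcal F}$ of rewards consistent with it. For example, a *hard policy comparison* is a constraint $J^{\pi^1}(r;\mathcal M)\le J^{\pi^2}(r;\mathcal M)$, where each comparison may use its own environment.

We assume that $\mathcal R_{\mathcal F}$ is nonempty, compact and convex. This holds for every consistent combination of the feedback in [15, Table 1]. We denote its affine dimension by $d\le SAH$. The *uninformativeness* of $\mathcal F$ for planning in $\mathcal M$ is
$$\mathcal I_{\mathcal F,\mathcal M}=\min_\pi\max_{r\in\mathcal R_{\mathcal F}}\mathcal L_{\mathcal M}(r,\pi).$$

## 3 The Price of an Ensemble

In this section, we formalize the question and connect it to convex geometry.

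**Ensembles.** An *ensemble of size $k$* is a nonempty set $\mathcal K\subseteq\mathcal R_{\mathcal F}$ of at most $k$ rewards, chosen before the environment is known. Once $\mathcal M$ is revealed, we deploy an *ensemble policy*
$$\widehat\pi\in\arg\min_\pi\max_{r\in\mathcal K}\mathcal L_{\mathcal M}(r,\pi).$$
For $k=1$, this is ordinary planning with a learned reward.

**Definition 3.1 (Price).** The *price* $\kappa_{\mathcal F}(\mathcal K)$ is the smallest $\kappa\ge1$ such that
$$\max_{r\in\mathcal R_{\mathcal F}}\mathcal L_{\mathcal M}(r,\widehat\pi)\le\kappa\,\mathcal I_{\mathcal F,\mathcal M}$$
for every environment $\mathcal M$ and every ensemble policy $\widehat\pi$. It is infinite if no such $\kappa$ exists.

**A geometric criterion.** An ensemble with $k\le d$ does not affinely span the feasible set, so one might expect an infinite price. It is enough, however, that the ensemble detect every *nonnegative* affine function.

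**Proposition 3.2.** *Suppose that every affine function $f$ that is nonnegative on $\mathcal R_{\mathcal F}$ satisfies*
$$\max_{\mathcal R_{\mathcal F}}f\le\nu\max_{\mathcal K}f.\tag{2}$$
*Then $\kappa_{\mathcal F}(\mathcal K)\le2\nu$.*

For $k=1$, the best $\nu$ is one plus the Minkowski asymmetry of the set, which is classically at most $d+1$ (see [4]). Our proofs determine the $k$-point version of this inequality up to logarithmic factors.

## 4 Constructing an Ensemble

We now construct ensembles that satisfy Eq. (2).

### 4.1 The Construction

We start from a known fact about volumetric spanners [3, 12, 17].

**Lemma 4.1.** *Let $E$ be an $n$-dimensional space of continuous functions on a compact set $\mathcal R$, and let $m\ge2n$. There are $v_1,\dots,v_m\in\mathcal R$, not necessarily distinct, such that $\max_{\mathcal R}f^2\le\sum_{i}f(v_i)^2$ for all $f\in E$.*

**Small ensembles.** Let $\ell=\lceil2(d+1)/k\rceil$. Apply Lemma 4.1 to the affine functions on $\mathcal R_{\mathcal F}$ with $m=k\ell$. Split the points into $k$ groups of size $\ell$, and keep the average of each group.

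**Large ensembles.** Apply Lemma 4.1 to the polynomials of degree at most $q$ on $\mathcal R_{\mathcal F}$ with $m=2\binom{d+q}{q}$, and keep all the points.

### 4.2 Theoretical Analysis

**Theorem 4.2.** *Let $\mathcal R_{\mathcal F}$ have dimension $d$.*

1. *If $k\le2(d+1)$, some ensemble of size $k$ has price at most $8(d+1)/\sqrt k$.*
2. *If $k\ge2\binom{d+q}{q}$ for an integer $q\ge1$, some ensemble of size $k$ has price at most $5\sqrt{1+d/q}$.*

In particular, $2(d+1)$ rewards give a price of $O(\sqrt d)$, however many vertices the feasible set has.

## 5 A Matching Lower Bound

The first construction groups its points arbitrarily, and seems to leave room for improvement. Our main result shows that it does not, apart from logarithmic factors.

**Theorem 5.1.** *Let $S\ge4$, $A\ge2$, $H\ge2$, $k\ge1$, and $D=(S-2)(H-1)$. There is a finite set $\mathcal F$ of hard policy comparisons, whose feasible set has dimension at most $SH$, such that every ensemble $\mathcal K$ of size $k$ satisfies*
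$$\kappa_{\mathcal F}(\mathcal K)\ge c\left(\frac{D}{\sqrt k\,\log^{9/2}D}+\sqrt{\frac{D}{\log2k}}\right).$$

*Proof sketch.* We realize the feasible set, up to shifts and scaling, as the convex hull of a finite set $\Omega$. Ensemble members become distributions on $\Omega$. We need a nonnegative function, from a $D$-dimensional space, that peaks at $1$ and has a small mean under all $k$ distributions.

At each scale $\gamma=1,2,4,\dots$, we place every point of $\Omega$ in $\gamma$ out of $n\approx D$ random buckets. Averaging the bucket indicators of one point at scale $\Gamma\approx\sqrt k$ gives a peak whose typical mean is $\Gamma/n$. This would suffice if the distributions had no heavy atoms, but they can have almost $n$ of them.

We cancel the function at heavy atoms by adding negative spikes. Spikes at small scales are cheap, but the ensemble can detect some of them. Spikes at larger scales cost more and are harder to detect. Expansion shows that each doubling of the scale halves the bound on the number of untreated atoms, at a small cost in total mass. At scale $\Gamma$, few enough remain for the peak to avoid them. ∎

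In the environments used by the proof, the bad policy is optimal for *every* member of the ensemble. It is therefore also optimal for their mean return and for their smallest return.

Let $\kappa^\star(d,k)$ be the supremum, over all spaces and all feasible sets of dimension at most $d$, of the infimum of the price over ensembles of size $k$.

**Corollary 5.2.** *For all $d\ge8$ and $k\ge1$, up to powers of $\log d$,*
$$\kappa^\star(d,k)=\widetilde\Theta\Big(1+\frac d{\sqrt k}+\sqrt{\frac d{\log2k}}\Big).$$

In words, the price falls from $d$ to $\sqrt d$ as $k$ grows from $1$ to $d$. It then stays near $\sqrt d$ for all polynomial sizes. A constant price requires $e^{\Omega(d)}$ rewards by Theorem 5.1, and $2\cdot4^d$ rewards give a price below $8$ by Theorem 4.2.

**A special case.** Call $\mathcal M$ a *binary choice* if there are policies $\pi^+,\pi^-$ with the following property. For each policy $\pi$, there is $\lambda\in[0,1]$ such that $J^\pi=\lambda J^{\pi^+}+(1-\lambda)J^{\pi^-}$ on $\mathcal R_{\mathcal F}$. All the target environments in the proof of Theorem 5.1 are binary choices. Yet each one, taken alone, is much easier.

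**Proposition 5.3.** *Let $m$ be the power of two in $[2(d+1),4(d+1))$, let $b=1+\log_2m$, and let $t=2b\log(2/\delta)$ for $\delta\in(0,1)$. For $k\ge t$, there is a random ensemble of size $k$ such that, for each fixed binary choice $\mathcal M$, with probability at least $1-\delta$ every ensemble policy satisfies*
$$\max_{r\in\mathcal R_{\mathcal F}}\mathcal L_{\mathcal M}(r,\widehat\pi)\le2\sqrt b\,\Big(\sqrt m+\frac{2mt}{k}\Big)\,\mathcal I_{\mathcal F,\mathcal M}.$$

Thus, about $\sqrt d$ rewards reach the factor $\widetilde O(\sqrt d)$ for a binary choice that does not depend on the ensemble. About $d$ rewards are needed to reach it for all binary choices at once.

## 6 Conclusion

We determined, up to logarithmic factors, how well $k$ feasible rewards can replace the feasible set in robust planning. Ensembles improve on a single reward at rate $\sqrt k$ until their size reaches the dimension, and very slowly afterwards.

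**Limitations and future work.** Our ensembles lie inside the feasible set. Since infeasible rewards can be useful [15], it would be interesting to allow them. The hard instance may use exponentially many comparisons, and the rate for polynomially many is not settled here. In terms of $S,A,H$ rather than $d$, our bounds match only for constant $A$. Finally, Theorem 4.2 is an existence result, and we do not claim an efficient implementation for feasible sets given by constraints.

## A Additional Related Work

We group the closest work into scenario reduction, approximation of convex sets, and other topics.

**Works on scenario reduction.** Optimizing the average of $N$ scenarios gives an $N$-approximation to the minimax regret [1]. Chassein and Goerigk [5] obtain $N/k$ from $k$ group averages, using a modified regret objective. Goerigk and Khosravi [10] optimize the reduced set for the minimax cost, independently of the decision problem, with a general guarantee of $\lceil N/k\rceil$. We take group averaging from these works, and Proposition 3.2 is a regret analogue of the domination criterion in [10]. Our bounds depend on the dimension in place of $N$, and our lower bound covers every choice of $k$ feasible points.

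**Works that approximate convex sets.** Lemma 4.1 and its determinant proof come from [3, 12, 17], and passing to polynomials is an idea of Barvinok [2]. Theorem 4.2 combines these tools with Proposition 3.2. In [3], it is also shown that order $\sqrt d$ is essentially optimal for representing points as signed combinations with small $\ell_1$ norm, which parallels our second term. Signed representations require at least $d$ points, so they say nothing about $k<d$. We know of no earlier lower bound of order $d/\sqrt k$ in that range.

**Others.** Minimax regret over uncertain rewards in MDPs was studied in [18]. Ensemble size has been analyzed for exploration in linear bandits [13], and small sets of policies are considered in [16]. Our use of private buckets follows the unique-neighbor arguments for expander codes [19]. Combining expanders at several scales also appears, for another purpose, in [11].

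## B Proofs of the Upper Bounds

### B.1 Proof of Proposition 3.2

Fix $\mathcal M$ and omit it from the notation. Let $\pi^\circ$ attain the uninformativeness $\mathcal I$, and let $\widehat\pi$ be an ensemble policy. Define the affine function
$$f(r)=\mathcal I+J^{\pi^\circ}(r)-J^{\widehat\pi}(r)=\mathcal I-\mathcal L(r,\pi^\circ)+\mathcal L(r,\widehat\pi).\tag{3}$$
On $\mathcal R_{\mathcal F}$ we have $0\le\mathcal L(r,\pi^\circ)\le\mathcal I$. Hence
$$0\le\mathcal L(r,\widehat\pi)\le f(r)\le\mathcal I+\mathcal L(r,\widehat\pi).$$
By the choice of $\widehat\pi$, we have $\max_{\mathcal K}\mathcal L(\cdot,\widehat\pi)\le\max_{\mathcal K}\mathcal L(\cdot,\pi^\circ)\le\mathcal I$. So $\max_{\mathcal K}f\le2\mathcal I$, and Eq. (2) gives $\mathcal L(r,\widehat\pi)\le2\nu\mathcal I$ for every feasible $r$. ∎

### B.2 Proof of Theorem 4.2

Let $f$ be affine and nonnegative on $\mathcal R_{\mathcal F}$.

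For part 1, let $G_1,\dots,G_k$ be the groups and $r_1,\dots,r_k$ their averages, which are feasible by convexity. By Lemma 4.1 and nonnegativity,
$$\max_{\mathcal R_{\mathcal F}}f^2\le\sum_j\sum_{i\in G_j}f(v_i)^2\le\sum_j\big(\ell f(r_j)\big)^2\le k\ell^2\max_{\mathcal K}f^2.$$
Since $\ell\le4(d+1)/k$, Eq. (2) holds with $\nu=4(d+1)/\sqrt k$.

For part 2, Lemma 4.1 applied to $f^q$ gives $\max_{\mathcal R_{\mathcal F}}f^{2q}\le m\max_{\mathcal K}f^{2q}$. Since $\binom{d+q}q\le(e(1+d/q))^q$, Eq. (2) holds with $\nu=\sqrt{2e(1+d/q)}$.

Both claims follow from Proposition 3.2. ∎

*Proof of Lemma 4.1.* We include the argument of [3, 17] for completeness. Let $g:\mathcal R\to\mathbb R^n$ list a basis of $E$. Choose the $v_i$ to maximize the determinant of $\Sigma=\sum_ig(v_i)g(v_i)^\top$. The maximum is positive because $g(\mathcal R)$ spans $\mathbb R^n$.

Fix $v\in\mathcal R$, and put $\tau=g(v)^\top\Sigma^{-1}g(v)$ and $\tau_i=g(v_i)^\top\Sigma^{-1}g(v_i)$. Replacing $v_i$ by $v$ multiplies the determinant by
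$$(1-\tau_i)(1+\tau)+\big(g(v_i)^\top\Sigma^{-1}g(v)\big)^2\le1.$$
Summing over $i$ and using $\sum_i\tau_i=n$ gives $(m-n)(1+\tau)+\tau\le m$, so $\tau\le n/(m-n+1)\le1$. For $f=\langle a,g\rangle$, Cauchy–Schwarz yields $f(v)^2\le\tau\,a^\top\Sigma a\le\sum_if(v_i)^2$. ∎

### B.3 Proof of Proposition 5.3

Take $v_1,\dots,v_m$ from Lemma 4.1 for the affine functions. Generate each member independently: draw a size uniformly from $\{1,2,4,\dots,m\}$, and average that many independent uniform samples of the $v_i$.

Let $u=J^{\pi^+}-J^{\pi^-}$, $f_+=u-\min u$ and $f_-=\max u-u$, with extrema over $\mathcal R_{\mathcal F}$. In a binary choice, the function in Eq. (3) is a nonnegative multiple of $f_+$ or $f_-$ plus a nonnegative constant. It therefore suffices to prove Eq. (2) for these two functions, with $\nu=\sqrt b(\sqrt m+2mt/k)\ge1$.

Fix $f\in\{f_+,f_-\}$. We may assume $\max f=1$ and $f(v_1)\ge\dots\ge f(v_m)$. Since $\sum_sf(v_s)^2\ge1$ and $\sum_{s\le m}1/s\le b$, some $s$ has $f(v_s)\ge1/\sqrt{sb}$. Let $\ell$ be the smallest power of two that is at least $\max\{1,mt/(sk)\}$. Then $\ell\le m$ and $\ell\le1+2mt/(sk)$.

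A member has size $\ell$ and includes one of $v_1,\dots,v_s$ with probability at least
$$\frac{1-e^{-\ell s/m}}{b}\ge\frac{1-e^{-t/k}}b\ge\frac{t}{2kb}=\frac{\log(2/\delta)}k.$$
So some member does, with probability at least $1-\delta/2$. At that member, $f\ge1/(\ell\sqrt{sb})\ge1/\nu$. A union bound over $f_\pm$ concludes the proof. ∎

## C Proof of Theorem 5.1

We isolate the property that makes a feasible set hard to summarize.

**Definition C.1.** Let $\Omega$ be finite. A linear space $V\subseteq\mathbb R^\Omega$ containing the constants is *$(k,\beta)$-evasive* if, for all distributions $\mu_1,\dots,\mu_k$ on $\Omega$, some $f\in V$ satisfies $f\ge0$, $\max f=1$, and $\langle\mu_j,f\rangle\le\beta$ for all $j$.

The proof uses three lemmas.

**Lemma C.2 (Embedding).** *Suppose there is a $(k,\beta)$-evasive space of dimension at most $D=(S-2)(H-1)$, with $\beta>0$. Then there is a finite set of hard policy comparisons, with a feasible set of dimension at most $SH$, for which every ensemble of size $k$ has price at least $1/\beta$.*

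**Lemma C.3 (Large ensembles).** *For all integers $q,k\ge1$, there is a $(k,3/q)$-evasive space of dimension at most $q^2\lceil\log2k\rceil$.*

**Lemma C.4 (Small ensembles).** *Let $n$ be a sufficiently large power of two and $L=6\log_2n$. There is a space of dimension at most $2nL^2$ that is $(k,\,880\sqrt k\,L^{5/2}/n)$-evasive for every $k\le n$.*

*Proof of Theorem 5.1.* It suffices to obtain each of the two terms separately, and to use the instance for the larger one. Since prices are at least $1$, we may assume that $D$ is large.

For the second term, apply Lemmas C.2 and C.3 with $q=\lfloor\sqrt{D/\lceil\log2k\rceil}\rfloor$. If $q=0$, the claim is trivial.

For the first term, let $n$ be the largest power of two with $2nL^2\le D$, so that $n\ge cD/\log^2D$. If $k\le n$, apply Lemmas C.2 and C.4. If $k>n$, then $k/\log2k\ge cD/\log^3D$, and the first term is at most a constant times the second. ∎

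*Proof of Corollary 5.2.* For the lower bound, use Theorem 5.1 with $H=A=2$ and $S=\lfloor d/2\rfloor$. For the upper bound, note that the proof of Theorem 4.2 only needs $d$ to be an upper bound on the dimension. Use part 1 if $k\le2(d+1)$. Otherwise use part 2 with $q=\lfloor\log(k/2)/\log(d+1)\rfloor$, which is allowed because $\binom{d+q}q\le(d+1)^q$. ∎

### C.1 Embedding into an MDP

*Proof of Lemma C.2.* We may assume $\beta<1$. Reserve two states $o^+,o^-$, and let $I=(\mathcal S\setminus\{o^+,o^-\})\times\{2,\dots,H\}$, so that $|I|=D$. Choose functions $g_i:\Omega\to[0,1]$, $i\in I$, that span $V$, with $g_{i_0}\equiv1$ for some $i_0$. Let $\mathcal C\subseteq\mathbb R^I$ be the polyhedral cone generated by the vectors $g(w)=(g_i(w))_{i\in I}$.

**Normalizing the rewards.** We first impose two kinds of equalities, each through a pair of opposite comparisons.

- Rewards do not depend on the action. For this, start in an absorbing state $s$ and compare policies that differ only at stage $h$. We now write $r_h(s)$.
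- For $h\ge2$, $r_h(o^+)=r_h(o^-)$. For this, use a deterministic environment to compare staying in $o^+$ with visiting $o^-$ only at stage $h$.

The remaining rewards have dimension at most $SH$. For such a reward, define $z(r)\in\mathbb R^I$ by $z(r)_{s,h}=r_h(s)-r_h(o^+)$.

**Two-lane environments.** Let $y\in\mathbb R^I$ with $\|y\|_1\le1$. For $h\ge2$, let the distribution $\rho_h^\pm$ put mass $\max\{\pm y_{s,h},0\}$ on each unreserved state $s$, and the remaining mass on $o^\pm$. The supports of $\rho_h^+$ and $\rho_h^-$ are disjoint.

Define $\mathcal M_y$ as follows. At stage $1$, a fixed action $a_1$ leads to $\rho_2^+$, and all other actions lead to $\rho_2^-$. At each stage $2\le h<H$, every state in the support of $\rho_h^\pm$ leads to $\rho_{h+1}^\pm$, whatever the action. Other transitions are arbitrary. A policy that first plays $a_1$ with probability $\lambda$ has return
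$$\lambda\langle y,z(r)\rangle+\text{a term independent of the policy}.\tag{4}$$

**The feasible set.** By Eq. (4), each inequality $\langle y,z(r)\rangle\le0$ is a hard policy comparison. Finitely many of them impose $z(r)\in\mathcal C$, and this completes $\mathcal F$.

Every feasible $r$ has $z(r)=\alpha\sum_w\mu(w)g(w)$ for some distribution $\mu$, where $\alpha=z(r)_{i_0}\in[0,1]$. Conversely, each $g(w)$ equals $z(r)$ for a feasible $r$ that vanishes on $o^\pm$.

**Defeating an ensemble.** Let the members $r_j$ correspond to pairs $(\alpha_j,\mu_j)$, and take $f$ from Definition C.1. For a small $\eta>0$, there is $y$ with $\|y\|_1\le1$ and $\langle y,g(w)\rangle=\eta(\beta-f(w))$ for all $w$. Then
$$\langle y,z(r_j)\rangle=\eta\alpha_j\big(\beta-\langle\mu_j,f\rangle\big)\ge0.$$
So $\lambda=1$ is optimal in $\mathcal M_y$ for every member, and is an ensemble policy.

Over the feasible set, $u=\langle y,z(r)\rangle$ lies in $[-\eta(1-\beta),\eta\beta]$ and attains the left endpoint. The loss of $\lambda$ is $\max\{(1-\lambda)u,-\lambda u\}$. Hence $\lambda=1$ has worst-case loss $\eta(1-\beta)$, while $\lambda=\beta$ has worst-case loss at most $\eta\beta(1-\beta)$. The price is at least $1/\beta$. ∎

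### C.2 Large Ensembles

*Proof of Lemma C.3.* Let $\ell=\lceil\log2k\rceil$ and $\Omega=[q]^{q\ell}$. Let $V$ be spanned by the $q^2\ell$ indicators $\mathbf 1\{w_i=a\}$. For uniformly random $v\in\Omega$, put $f_v(w)=|\{i:w_i=v_i\}|/(q\ell)$. This function lies in $V$, is nonnegative, and has maximum $1$.

The quantity $q\ell\langle\mu_j,f_v\rangle=\sum_i\mu_j(\{w:w_i=v_i\})$ is a sum of independent $[0,1]$-valued variables with total mean $\ell$. By Eq. (1), it exceeds $3\ell$ with probability at most $1/(2k)$. So some $v$ works for all $j$. ∎

### C.3 Small Ensembles

We now prove Lemma C.4. Let $\Omega$ have $N=n^3$ points. We call the elements of $[n]$ *buckets*, and the numbers $\gamma\in\{1,2,4,\dots,n\}$ *scales*.

#### C.3.1 The Space

**Lemma C.5 (Expansion).** *There are sets $B_\gamma(v)\subseteq[n]$ of size $\gamma$, for all scales $\gamma$ and all $v\in\Omega$, and vectors $\xi(v)\in\{\pm1\}^{8L}$, with the following properties. Write $B_\gamma(U)=\bigcup_{v\in U}B_\gamma(v)$. For all $X\subseteq\Omega$, all $W\subseteq[n]$, and all $U\subseteq\Omega\setminus X$,*
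$$\sum_{v\in X}|B_\gamma(v)\cap W|\le\frac{2\gamma|X||W|}n+L(|X|+|W|),\tag{5}$$
$$\sum_{v\in X}|B_\gamma(v)\cap B_\gamma(U)|\le\frac{2\gamma^2|X||U|}n+L(|X|+|U|).\tag{6}$$
*Moreover, $\langle\xi(v),\xi(w)\rangle\le4L$ whenever $v\ne w$.*

*Proof.* Split $[n]$ into $\gamma$ equal parts. Let $B_\gamma(v)$ contain one uniform bucket from each part, with all choices independent.

The left side of Eq. (5) is a sum of independent indicators with mean $\gamma|X||W|/n$. Conditionally on $B_\gamma(U)$, the left side of Eq. (6) is such a sum with mean at most $\gamma^2|X||U|/n$. Note that $e^{-L}\le N^{-2}$. By Eq. (1) and a union bound over nonempty sets, each property fails at a given scale with probability at most
$$\sum_{a,a'\ge1}N^{a+a'}e^{-L(a+a')}\le(N-1)^{-2}.$$

Choose the $\xi(v)$ independently and uniformly. By Hoeffding's inequality, a given pair violates the last property with probability at most $e^{-L}$. The total failure probability is at most $2(1+\log_2n)(N-1)^{-2}+1/2<1$. ∎

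Let $V$ be spanned by the functions
$$w\mapsto\mathbf 1\{b\in B_\gamma(w)\}\qquad\text{and}\qquad w\mapsto\xi_i(w)\,\mathbf 1\{b\in B_\gamma(w)\},$$
over all buckets $b$, scales $\gamma$ and $i\in[8L]$. Summing the first kind over $b$ at scale $1$ gives the constant $1$. Also, $\dim V\le n(8L+1)(1+\log_2n)\le2nL^2$.

Fix $k\le n$ and set
$$\varepsilon=\frac1{6L},\qquad\theta=\frac{72kL^3}n.$$
Let $\gamma_0$ be the power of two in $[6L^2,12L^2)$, and $\Gamma$ the power of two in $[\sqrt kL^{5/2},2\sqrt kL^{5/2})$. For $n$ above an absolute constant, we have $\gamma_0\le\Gamma\le n$, and every scale $\gamma\in[\gamma_0,\Gamma]$ satisfies
$$\varepsilon\le\tfrac1{128},\qquad L\le\varepsilon\gamma,\qquad96\gamma\le\theta n,\qquad96kL\le\varepsilon\theta n.\tag{7}$$

We need weighted forms of Lemma C.5. Let $x:\Omega\to[0,\theta]$ have $\|x\|_1\le2$. Apply Eqs. (5) and (6) to $X=\{x>t\}$ and integrate over $t\in[0,\theta]$. This gives
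$$\sum_wx(w)|B_\gamma(w)\cap W|\le\Big(\frac{4\gamma}n+L\theta\Big)|W|+2L,\tag{8}$$
and, if $x$ vanishes on $U$,
$$\sum_wx(w)|B_\gamma(w)\cap B_\gamma(U)|\le\Big(\frac{4\gamma^2}n+L\theta\Big)|U|+2L.\tag{9}$$
For $y:[n]\to[0,\Lambda]$, integrating Eq. (5) with $W=\{y>t\}$ gives
$$\sum_{v\in X}\sum_{b\in B_\gamma(v)}y(b)\le\Big(\frac{2\gamma\|y\|_1}n+L\Lambda\Big)|X|+L\|y\|_1.\tag{10}$$

#### C.3.2 Removing the Heavy Atoms

A *configuration of scale $\gamma$ and mass $\sigma$* is a tuple $(U,x_1,\dots,x_k)$ such that

- $U\subseteq\Omega$ and $|U|\le\varepsilon n/\gamma$;
- each $x_j:\Omega\to[0,\theta]$ vanishes on $U$ and has $\|x_j\|_1\le\sigma$.

It represents the task of finding a nonnegative function that vanishes on $U$ and has small inner product with every $x_j$. The next lemma reduces this task to one at twice the scale.

**Lemma C.6 (Doubling).** *Let $(U,x_1,\dots,x_k)$ be a configuration of scale $\gamma\in[\gamma_0,\Gamma)$ and mass $\sigma\le2$. There is a configuration $(U',x'_1,\dots,x'_k)$ of scale $2\gamma$ and mass $(1+24\varepsilon)\sigma$, with $U'\subseteq U$, that has the following property. For every nonnegative $f\in V$ vanishing on $U'$, there is $Tf\in V$ with*
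$$Tf=0\text{ on }U,\qquad Tf\ge f\text{ outside }U,\qquad\langle x_j,Tf\rangle=\langle x_j',f\rangle\ \text{ for all }j.$$

*Proof.* Write $B=B_\gamma$ and $u=|U|$, so that $\gamma u/n\le\varepsilon$.

**Step 1: few points overlap much with $U$.** Let
$$Z=\{w\notin U:|B(w)\cap B(U)|>4\varepsilon\gamma\}.$$
Eqs. (6) and (7) give $4\varepsilon\gamma|Z|\le3\varepsilon\gamma|Z|+\varepsilon\gamma u$. So $|Z|\le u$, and $Y=U\cup Z$ has at most $2u$ points.

**Step 2: most points of $U$ have many private buckets.** For $v\in U$, let $P(v)=B(v)\setminus B(Y\setminus\{v\})$. These sets are pairwise disjoint.

Assign each point of $Y$ to $Y_1$ or $Y_2$ by a fair coin. Since $|Y_1||Y_2|\le u^2$, Eq. (6) always gives
$$\sum_{v\in Y_1}|B(v)\cap B(Y_2)|\le\frac{2\gamma^2u^2}n+2Lu\le4\varepsilon\gamma u.$$
Each pair $(v,b)$ with $v\in U$ and $b\in B(v)\setminus P(v)$ is counted on the left with probability at least $1/4$. So there are at most $16\varepsilon\gamma u$ such pairs. Therefore $X_0=\{v\in U:|P(v)|<\gamma/2\}$ satisfies $|X_0|\le32\varepsilon u\le u/4$.

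**Step 3: negative spikes.** For $v\in U\setminus X_0$, define $\phi_v\in V$ by
$$\phi_v(w)=\Big(1-\frac{\langle\xi(v),\xi(w)\rangle}{4L}\Big)\frac{|B(w)\cap P(v)|}{|P(v)|}.$$
The first factor equals $-1$ at $w=v$ and lies in $[0,3]$ elsewhere. Hence $\phi_v(v)=-1$, $\phi_v\ge0$ away from $v$, and $\phi_v=0$ on $Y\setminus\{v\}$. Since the $P(v)$ are disjoint, all $X\subseteq U\setminus X_0$ and $w\notin U$ satisfy
$$\sum_{v\in X}\phi_v(w)\le\frac6\gamma|B(w)\cap B(X)|.\tag{11}$$

**Step 4: few spikes are expensive.** For $j\in[k]$, let $X_j=\{v\in U\setminus X_0:\langle x_j,\phi_v\rangle>\theta\}$. By Eqs. (11), (9) and (7),
$$\theta|X_j|\le\Big(\frac{24\gamma}n+\frac{6L\theta}\gamma\Big)|X_j|+\frac{12L}\gamma\le\frac\theta2|X_j|+\frac{12L}\gamma.$$
Thus $|X_j|\le24L/(\gamma\theta)$. For $U'=X_0\cup X_1\cup\dots\cup X_k$, we get
$$|U'|\le\frac u4+\frac{24kL}{\gamma\theta}\le\frac{\varepsilon n}{2\gamma}.$$

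**Step 5: the new weights.** Set $x'_j(v)=\langle x_j,\phi_v\rangle\in[0,\theta]$ for $v\in U\setminus U'$, and $x'_j=x_j$ elsewhere. Then $x_j'$ vanishes on $U'$. The spikes vanish on $Z$, and $x_j$ vanishes on $U$. By Eq. (11) and the definition of $Z$, the added mass is
$$\sum_{w\notin Y}x_j(w)\sum_{v\in U\setminus U'}\phi_v(w)\le\sigma\cdot\frac6\gamma\cdot4\varepsilon\gamma=24\varepsilon\sigma.$$

Finally, put
$$Tf=f+\sum_{v\in U\setminus U'}f(v)\,\phi_v.$$
By Step 3, $Tf$ vanishes on $U$ and is at least $f$ elsewhere. The identity $\langle x_j,Tf\rangle=\langle x'_j,f\rangle$ follows from the definition of $x'_j$. ∎

#### C.3.3 Finding a Peak

**Lemma C.7 (Peak).** *Let $(U,x_1,\dots,x_k)$ be a configuration of scale $\Gamma$ and mass $2$. For all but at most $2n^2$ points $v\in\Omega$, there is a nonnegative $f\in V$ that vanishes on $U$, has $f(v)=1$, and satisfies $\langle x_j,f\rangle\le880\sqrt kL^{5/2}/n$ for all $j$.*

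*Proof.* Write $B=B_\Gamma$. Define the bucket loads $y_j(b)=\sum_{w:\,b\in B(w)}x_j(w)$, so that $\|y_j\|_1\le2\Gamma$.

**Step 1: discarding buckets.** Let $W_j=\{b:y_j(b)>3L\theta\}$. Eqs. (8) and (7) give $3L\theta|W_j|\le2L\theta|W_j|+2L$, so $|W_j|\le2/\theta$. The set $W=B(U)\cup W_1\cup\dots\cup W_k$ therefore satisfies
$$|W|\le\varepsilon n+2k/\theta\le n/8.$$

**Step 2: most points keep half of their buckets.** Let $X_0=\{v:|B(v)\cap W|>\Gamma/2\}$. By Eq. (5),
$$\frac\Gamma2|X_0|\le\Big(\frac\Gamma4+L\Big)|X_0|+\frac{Ln}8.$$
Since $L\le\Gamma/8$, this gives $|X_0|\le n$.

**Step 3: most points have a small remaining load.** For $j\in[k]$, let
$$X_j=\Big\{v:\sum_{b\in B(v)\setminus W}y_j(b)>\frac{4\Gamma^2}n+6L^2\theta\Big\}.$$
Apply Eq. (10) with $\Lambda=3L\theta$ to the function that equals $y_j$ outside $W$ and zero on $W$. It gives $3L^2\theta|X_j|\le2L\Gamma$. Hence $\sum_{j\in[k]}|X_j|\le\Gamma k/\theta\le n^2$.

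**Step 4: the function.** For $v\notin X_0\cup\dots\cup X_k$, put $Q=B(v)\setminus W$ and $f(w)=|B(w)\cap Q|/|Q|$. Then $f\in V$, $f\ge0$ and $f(v)=1$. It vanishes on $U$ because $B(U)\subseteq W$. Since $|Q|\ge\Gamma/2$,
$$\langle x_j,f\rangle=\frac1{|Q|}\sum_{b\in Q}y_j(b)\le\frac{8\Gamma}n+\frac{12L^2\theta}\Gamma\le(16+864)\frac{\sqrt kL^{5/2}}n.\qquad∎$$

#### C.3.4 Proof of Lemma C.4

Given distributions $\mu_1,\dots,\mu_k$, let $U_0=\{v:\max_j\mu_j(v)>\theta\}$. Then
$$|U_0|\le\frac k\theta=\frac n{72L^3}\le\frac{\varepsilon n}{\gamma_0}.$$
Setting each $\mu_j$ to zero on $U_0$ gives a configuration of scale $\gamma_0$ and mass $1$.

Apply Lemma C.6 repeatedly until the scale is $\Gamma$. This takes at most $\log_2n=L/6$ steps, so the mass never exceeds $(1+24\varepsilon)^{L/6}\le e^{2/3}<2$. Since $N>2n^2+|U_0|$, Lemma C.7 gives a function $f$ for the final configuration with $f(v)=1$ at some $v\notin U_0$.

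Now apply the maps $T$ in reverse order, and call the result $\bar f\in V$. Each map preserves nonnegativity and does not decrease the value at $v$. Thus $\bar f\ge0$, $\bar f(v)\ge1$, and $\bar f=0$ on $U_0$. Since $\bar f$ vanishes where the $\mu_j$ were modified, the identities of Lemma C.6 give
$$\langle\mu_j,\bar f\rangle\le880\sqrt k\,L^{5/2}/n\qquad\text{for all }j.$$
Dividing $\bar f$ by its maximum concludes the proof. ∎
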